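# Unbiased generalized least squares for exchangeable relational arrays

Claude

*Autonomous unpublished manuscript*

## Abstract

Relational arrays record a measurement, such as a trade flow, for each ordered pair among $n$ actors. In a regression with exchangeable relational errors, ordinary least squares is unbiased but can be very inefficient, while feasible generalized least squares has no general guarantee of unbiasedness. This paper shows that one need not choose between the two properties. We swap the actors in pairs, regress on both the original and the swapped covariates, and average the difference between the two sets of coefficients. The resulting estimator is exactly unbiased for every exchangeable error distribution with a finite mean. For balanced designs, its covariance matrix is at most $1+C/n$ times that of generalized least squares with known error covariance, up to an exponentially small perturbation of that covariance. The bound holds in finite samples and requires no independence, sign symmetry, or moments beyond the second. We prove that no estimator, biased or not, can improve the order $1/n$ or remove the exponential term.

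## 1 Introduction

Data on trade, migration and social contact attach a measurement to each ordered pair of actors, often in several layers, such as years or types of relation. We study the regression model

$$
y_{ijr}=\mu_r+\beta^Tx_{ijr}+\xi_{ijr}\qquad(i,j=1,\ldots,n;\ i\ne j;\ r=1,\ldots,R),\tag{1}
$$

where $n\ge4$, the covariates $x_{ijr}\in\mathbb R^p$ are fixed, and the intercepts $\mu_r$ are unknown. Errors that involve a common actor are usually dependent. Marrs et al. (2023) model this dependence by taking the errors to be exchangeable, so that relabelling the actors does not change their distribution. They recommend feasible generalized least squares, but make an exception for analysts who require an unbiased estimator.

The exception can be costly. The variance of ordinary least squares may exceed that of generalized least squares by a factor of order $n$. Adding actor fixed effects preserves unbiasedness but discards all information in comparisons between actors. We ask whether one estimator can be unbiased under every exchangeable error distribution and, under each of them, nearly as precise as generalized least squares with the true covariance.

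The classical finite-sample results on feasible generalized least squares are of two kinds. The first kind establishes unbiasedness when $\xi$ and $-\xi$ have the same distribution (Kakwani, 1967; Andrews, 1986), and recent work still obtains exact unbiasedness in this way (Chaudhuri, 2026). Standard relational models lack this symmetry. For example, the bilinear errors $\xi_{ij}=z_iz_j$ of Hoff (2005) always satisfy $\xi_{12}\xi_{23}\xi_{31}\ge0$. Some restriction on the errors is needed, since an estimator that is unbiased for all mean-zero errors must be linear; see the discussions of Hansen (2022) by Pötscher and Preinerstorfer (2022) and Lei and Wooldridge (2022).

The second kind bounds the variance added by estimating the weights. It grew out of the recovery of inter-block information (Yates, 1940) and includes Graybill and Deal (1959), Shah (1964) and Kurata and Kariya (1996). These bounds rely on normality or closely related distributional assumptions. For relational arrays, the theory of Marrs et al. (2023) is asymptotic, concerns ordinary least squares, and assumes four moments and independence of relations with no common actor.

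We answer the question affirmatively whenever no actor has high leverage. We construct an estimator that is exactly unbiased under exchangeability alone, bound its covariance uniformly over all exchangeable errors with two moments, and prove lower bounds that match in order for balanced designs. We know of no earlier guarantee of this kind for relational regression. We also show that the covariance estimator of Marrs et al. (2023) can be indefinite with probability tending to one, so that different weights are needed.

The construction adapts a device from hypothesis testing. Comparing a covariate with an artificial copy is the idea behind knockoffs (Barber and Candès, 2015). Permuted copies of the design are used by Lei and Bickel (2021), Guan (2024) and Wen et al. (2025), and for arrays by Guo et al. (2026). Those papers control the error rates of tests, whereas we use the copy to cancel the bias caused by estimated weights.

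## 2 Least squares under exchangeability

### 2.1 The generalized least squares benchmark

We subtract the mean of each layer from the response, covariates and errors. Model (1) becomes $y=X\beta+\xi$ in the Euclidean space $\mathcal Y$ of arrays that sum to zero in every layer. We assume that $X$ has rank $p$. Covariance matrices of arrays are regarded as operators on $\mathcal Y$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\preceq$ for the positive semidefinite order.

Let $\Omega=\operatorname{var}(\xi)$. The best linear unbiased estimator of $\beta$ has the covariance matrix $V(\Omega)$ defined by

$$
\gamma^TV(\Omega)\gamma=\min\{\ell^T\Omega\ell:\ell\in\mathcal Y,\ X^T\ell=\gamma\}\qquad(\gamma\in\mathbb R^p).\tag{2}
$$

When $\Omega$ is invertible, $V(\Omega)=(X^T\Omega^{-1}X)^{-1}$ (Aitken, 1935). Centring does not affect this benchmark, because the intercepts are unknown. By (2), the map $V$ is monotone, positively homogeneous and superadditive, and therefore concave.

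### 2.2 Covariance matrices under exchangeability alone

A permutation $\pi$ of the actors acts on arrays by $(\pi v)_{\pi(i)\pi(j)r}=v_{ijr}$, and we use the same symbol for this orthogonal matrix. The errors are *exchangeable* if $\pi\xi$ has the distribution of $\xi$ for every $\pi$. We do not require that the array extend to more actors, or that the layers be exchangeable.

Let $\mathcal A$ be the algebra of operators on $\mathcal Y$ that commute with every $\pi$. It contains $\Omega$, and for each $v\in\mathcal Y$ it contains the positive semidefinite matrix

$$
\Omega_v=\frac1{n!}\sum_\pi(\pi v)(\pi v)^T.
$$

When $R=1$, the entries of $\Omega_v$ are the averages of $v_{ij}v_{kl}$ over the six configurations of two relations. The matrix $\Omega_\xi$ is the covariance of the errors given the unlabelled error array, and $E(\Omega_\xi)=\Omega$.

### 2.3 Impact of the zero restriction

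For $R=1$, the estimator $\hat\Omega_E$ of Marrs et al. (2023) is obtained from $\Omega_e$, with $e$ the ordinary least squares residuals, by setting to zero the entries for relations with no common actor. Let $\hat V_E$ be the associated sandwich estimator. The zero restriction can be harmful even when it is true.

**Proposition 1.** *Let $R=1$, let $n$ be even, and let $x_{ij}=s_j$, where $s\in\{-1,1\}^n$ sums to zero. Before centring, let $\xi_{ij}=\rho a_i+\zeta_{ij}$, with all $a_i$ and $\zeta_{ij}$ independent standard normal. Then, as $n\to\infty$, the ratio of $\hat V_E$ to the true variance of the ordinary least squares slope converges in probability to $1-\rho^2$.*

For $\rho>1$, the estimated variance is thus negative with probability tending to one. This does not contradict the consistency theorem of Marrs et al. (2023), which controls errors on the scale $n^{-1}$; the variance here is of order $n^{-2}$. A proof is given in Section S4. In what follows we retain all the averages in $\Omega_v$.

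## 3 Paired estimator definition and evaluation

### 3.1 Paired estimator

Let $\mathcal X$ be the span of the arrays $Ax$, where $A\in\mathcal A$ and $x$ is a column of $X$. Let $H$ be the orthogonal projection onto $\mathcal X$. The dimension $q$ of $\mathcal X$ is at most $6R^2p$. When $R=1$, each covariate contributes itself, its transpose, and its row and column sums used as sender or receiver effects.

A *pairing* is a permutation $\sigma$ made up of $\lfloor n/2\rfloor$ disjoint transpositions. We call it *admissible* if $\|H\sigma H\|\le1/2$, a condition that involves only the design. Fix a small ridge constant $\eta\in(0,1]$. For admissible $\sigma$, let $H_\sigma$ be the orthogonal projection onto $\mathcal X+\sigma\mathcal X$, and define

$$
e_\sigma=(I-H_\sigma)y,\qquad
\hat\Omega_\sigma=\Omega_{e_\sigma}+\eta\|e_\sigma\|^2I,\qquad
X_\sigma=(X-\sigma X)/2,
$$

$$
\hat\beta_\sigma=(X_\sigma^T\hat\Omega_\sigma^{-1}X_\sigma)^{-1}X_\sigma^T\hat\Omega_\sigma^{-1}y.\tag{3}
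$$

If $e_\sigma=0$, we set $\hat\Omega_\sigma=I$. Equivalently, we regress $y$ on $X$ and $\sigma X$ with weights $\hat\Omega_\sigma^{-1}$, and subtract the second coefficient vector from the first.

The *paired estimator* $\hat\beta$ is the average of $\hat\beta_\sigma$ over admissible pairings. Its Monte Carlo version $\hat\beta_B$ averages over $B$ admissible pairings, drawn uniformly and independently of each other and of the errors.

**Proposition 2.** *Suppose that an admissible pairing exists. For every exchangeable error array, each $\hat\beta_\sigma$ is symmetrically distributed about $\beta$. If the errors have finite first moments, then $E(\hat\beta)=E(\hat\beta_B)=\beta$.*

Applying $\sigma$ to the errors leaves the estimated weights unchanged and reverses the sign of the estimation error. The pairing therefore supplies the sign symmetry that the errors may lack. The proof is in Section S1.

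### 3.2 Comparison of the paired estimator with generalized least squares

Let $\Pi_i$ be the coordinate projection onto the relations that involve actor $i$. We define the *actor leverage* of $\mathcal X$, and likewise of any other subspace, by

$$
h=\max_i\ \max_{w\in\mathcal X,\ \|w\|=1}\|\Pi_iw\|^2.
$$

Since $\sum_i\Pi_i=2I$, we have $h\ge2/n$. We call a sequence of designs *balanced* if $h=O(1/n)$. If $\mathcal X$ has an orthogonal basis of arrays whose entries are bounded by $M$ times their root mean square, then the Cauchy–Schwarz inequality gives $h\le2qM^2/n$.

**Theorem 3.** *There are constants $c,C>0$, depending only on $R$, with the following property. Suppose that $h\log(2p)\le c$, and put $\epsilon=\eta+\eta^{-1}\exp(-c/h)$. Then a fraction at least $1-h$ of pairings are admissible. For every $\beta$ and every exchangeable error array with finite second moments,*

$$
\operatorname{var}(\hat\beta)\preceq(1+Ch)\,E\{V(\Omega_\xi+\epsilon\|\xi\|^2I)\}
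\preceq(1+Ch)\,V\{\Omega+\epsilon\operatorname{tr}(\Omega)I\}.\tag{4}
$$

*The same bounds hold for $\hat\beta_B$ with $1+Ch+C/B$ in place of $1+Ch$.*

The proof is in Section S2. The choice $\eta=\exp\{-c/(2h)\}$ gives $\epsilon=2\eta$. For a balanced design, the relative cost of not knowing $\Omega$ is then $O(1/n)$, apart from a perturbation that is exponentially small in $n$. Taking $B=n$ preserves this order.

Knowledge of $c$ is not needed for asymptotic efficiency. Suppose that $R$ is fixed, $h\log n\to0$ and $\eta=n^{-4}$, so that eventually $\epsilon\le2n^{-4}$. Then (4) gives

$$
\operatorname{var}(\hat\beta)\preceq\{1+O(h)\}(X^T\Omega^{-1}X)^{-1},
$$

uniformly over exchangeable errors with $\Omega\succeq n^{-3}\operatorname{tr}(\Omega)I$. For large $n$, this class contains any fixed exchangeable latent variable model with finite variance and nondegenerate independent additive noise. The number of covariates may grow, up to $p=o(n/\log n)$ when $M$ is bounded. The bound covers every linear combination of coefficients, even though some may be estimable at rate $n^{-1}$ and others only at rate $n^{-1/2}$.

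### 3.3 Lower bounds

The next theorem shows that both corrections in (4) are needed, and that some restriction on leverage is needed as well. Each error distribution in it is generated from independent actor effects, so the lower bounds also hold under the assumptions on the errors made by Marrs et al. (2023).

**Theorem 4.** *Let $R=p=1$, let $n\ge4$ be even, and let $x_{ij}=s_i+s_j$. Let $\tilde\beta$ be any estimator. In (i) and (ii), take $s\in\{-1,1\}^n$ with sum zero, so that $h=2/n$.*

*(i) There is a Gaussian exchangeable error distribution with $V(\Omega)>0$ for which*

$$
\sup_\beta E(\tilde\beta-\beta)^2\ge\Big(1+\frac1{192n}\Big)V(\Omega).
$$

*(ii) There is an exchangeable error distribution with $V\{\Omega+\epsilon\operatorname{tr}(\Omega)I\}\le\epsilon n^2/2$ for all $\epsilon\ge0$, for which $\sup_\beta E(\tilde\beta-\beta)^2\ge2^{-n-2}$.*

*(iii) If instead $s=(1,0,\ldots,0)$, so that $h=1$, there is an exchangeable error distribution with $V(\Omega)=0$ for which $\sup_\beta E(\tilde\beta-\beta)^2$ is at least one eighth of the variance $1/\{4(n-1)\}$ of ordinary least squares.*

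Thus $Ch$ cannot be replaced by $o(1/n)$, and $\epsilon$ cannot decay faster than exponentially in $n$. Since Theorem 4 allows biased estimators, exact unbiasedness costs nothing in the order of either term. The proof is in Section S3.

## 4 An example with bilinear errors

The first bound in (4) can be appreciably smaller than the second, because the weights adapt to the realized error array. We illustrate this with two ingredients of the simulation design of Marrs et al. (2023): an indicator that both actors belong to a given class, and a bilinear error term.

**Proposition 5.** *Let $R=1$, let $n$ be even, and let $x_{ij}$ indicate that $i$ and $j$ both belong to a fixed class of $n/2$ actors. Before centring, let $\xi_{ij}=z_iz_j$, where the $z_i$ are independent uniform signs. With $\eta=n^{-4}$ and $Z$ standard normal,*

$$
\limsup_{n\to\infty}\frac{\operatorname{var}(\hat\beta)}{V(\Omega)}\le E\Big(\frac{3Z^2}{2+Z^2}\Big)\approx0.73.
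$$

Here an unbiased estimator that does not know $\Omega$ has a variance at least a quarter below that of the best linear unbiased estimator that does. The proof is in Section S4.

## 5 Discussion

Exchangeability alone suffices to combine unbiasedness with nearly the precision of generalized least squares. The variance bound can also be estimated. Let $e=(I-H)y$, $\hat V=V(\Omega_e+\eta\|e\|^2I)$ and $V_\xi=V(\Omega_\xi+\eta\|\xi\|^2I)$. Lemmas S1 and S2 show that $(1-t)V_\xi\preceq\hat V\preceq V_\xi$ with probability at least $1-9\exp\{-t/(128Rh)\}$, for $0<t<1$. This does not by itself justify normal confidence intervals, since linear statistics of exchangeable arrays can have non-Gaussian limits (Menzel, 2021).

The constants in Theorem 3 have not been optimized and do not give useful numerical bounds for small networks. We have not studied that regime by simulation, although Proposition 2 remains exact there. The lower bounds establish sharpness for balanced designs. The best dependence on $R$, and on leverage between the orders $1/n$ and $1$, remains open.

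## Supplementary material

The supplementary material, which follows the references, contains all proofs.

---

# Supplementary material for "Unbiased generalized least squares for exchangeable relational arrays"

## S1 Proof of Proposition 2

A pairing satisfies $\sigma^T=\sigma=\sigma^{-1}$, so $(I-\sigma)/2$ is an orthogonal projection that commutes with $\mathcal A$. If $\sigma$ is admissible, then for $b\in\mathbb R^p$,

$$
\|X_\sigma b\|^2=(\|Xb\|^2-\langle Xb,\sigma Xb\rangle)/2\ge\|Xb\|^2/4,
$$

and (3) is well defined. Moreover, $X_\sigma^T\hat\Omega_\sigma^{-1}X=X_\sigma^T\hat\Omega_\sigma^{-1}X_\sigma$. Hence

$$
\hat\beta_\sigma-\beta=(X_\sigma^T\hat\Omega_\sigma^{-1}X_\sigma)^{-1}X_\sigma^T\hat\Omega_\sigma^{-1}\xi,\qquad e_\sigma=(I-H_\sigma)\xi.\tag{S1}
$$

The space $\mathcal X+\sigma\mathcal X$ is invariant under $\sigma$, so $H_\sigma$ commutes with $\sigma$. Replacing $\xi$ by $\sigma\xi$ therefore replaces $e_\sigma$ by $\sigma e_\sigma$ and leaves $\hat\Omega_\sigma$ unchanged. Since $X_\sigma^T\hat\Omega_\sigma^{-1}\sigma=-X_\sigma^T\hat\Omega_\sigma^{-1}$, it changes the sign of $\hat\beta_\sigma-\beta$. Exchangeability now gives the symmetry.

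It remains to check integrability. The condition number of $\hat\Omega_\sigma$ is at most $2/\eta$, and $X_\sigma(\hat\beta_\sigma-\beta)$ is an orthogonal projection of $\xi$ in the inner product defined by $\hat\Omega_\sigma^{-1}$. Thus $\|X(\hat\beta_\sigma-\beta)\|^2\le8\|\xi\|^2/\eta$, and

$$
\{\gamma^T(\hat\beta_\sigma-\beta)\}^2\le8\eta^{-1}\|\xi\|^2\,\gamma^TV(I)\gamma\qquad(\gamma\in\mathbb R^p).\tag{S2}
$$

If $E\|\xi\|<\infty$, each $\hat\beta_\sigma$ is therefore unbiased, and so are the averages. ∎

## S2 Proof of Theorem 3: variance of the paired estimator

### S2.1 Notation and outline of proof

We use the following standard facts about the symmetric group (Diaconis, 1988). There is an orthogonal decomposition $\mathcal Y=\mathcal Y_1\oplus\mathcal Y_2\oplus\mathcal Y_3$ into copies of three inequivalent, absolutely irreducible representations. In the table, characters are evaluated at a permutation with $f$ fixed points and $m$ cycles of length two.

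| Space | Form of each layer | Dimension $d_k$ | Copies $m_k$ | Character |
|---|---|---|---|---|
| $\mathcal Y_1$ | $a_i+b_j$, with $a$ and $b$ centred | $n-1$ | $2R$ | $f-1$ |
| $\mathcal Y_2$ | symmetric, zero row sums | $n(n-3)/2$ | $R$ | $f(f-3)/2+m$ |
| $\mathcal Y_3$ | antisymmetric, zero row sums | $(n-1)(n-2)/2$ | $R$ | $(f-1)(f-2)/2-m$ |

In suitable orthonormal coordinates, $v\in\mathcal Y$ is a triple of $d_k\times m_k$ matrices $v_k$, and a permutation acts by left multiplication by orthogonal matrices $\pi_k$. By Schur's lemma, $\mathcal A$ consists of all right multiplications, so its dimension is $J=6R^2$. By Schur orthogonality, $\Omega_v$ is right multiplication by $v_k^Tv_k/d_k$.

The average of a conjugacy class acts on $\mathcal Y_k$ as the character divided by $d_k$. Substitution in the table gives two consequences. First, with the sum taken over all transpositions $\tau$,

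$$
n^{-1}\sum_\tau(I-\tau)=\lambda_kI\ \text{ on }\mathcal Y_k,\qquad(\lambda_1,\lambda_2,\lambda_3)=(1,\,2-2/n,\,2).\tag{S3}
$$

Second, for a uniformly random pairing acting on $\mathcal Y$,

$$
\|E(\sigma)\|\le1/(n-3)\le2h.\tag{S4}
$$

The spaces $\mathcal X$ and $\mathcal X+\sigma\mathcal X$ are invariant under $\mathcal A$, which is closed under transposition. Hence $H$ and $H_\sigma$ commute with $\mathcal A$.

Lemma S1 bounds the relative error of the estimated covariance by a single random variable. Lemma S2 controls that variable, including its product with the square of a linear statistic; this takes the place of a fourth moment assumption. Lemma S3 shows that the swapped design is nearly orthogonal to the original. We then analyse the estimator with ideal weights and bound the effect of estimating them. Throughout, $C$ and the $c_j$ are positive constants depending only on $R$, and $C$ may change from line to line.

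### S2.2 Lemmas in support of Theorem 3

**Lemma S1.** *For each $z\in\mathcal Y$ there is $v\in\mathcal Y$, with $\|v\|^2\le4R$, having the following property. For any permutation $\pi$ and any orthogonal projection $Q$ that commutes with $\mathcal A$, the array $e=(I-Q)\pi z$ satisfies*

$$
(1-\|Q\pi v\|^2)\,\Omega_z\preceq\Omega_e\preceq\Omega_z.
$$

*Proof.* Let $S_k=z_k^Tz_k$, and take the polar decomposition $z_k=v_kS_k^{1/2}$ with $v_k$ a partial isometry. Then $\|v\|^2\le\sum_km_k=4R$. Since $Q$ commutes with all right multiplications, it acts on the left by orthogonal projections $Q_k$. Thus

$$
S_k-e_k^Te_k=S_k^{1/2}(Q_k\pi_kv_k)^T(Q_k\pi_kv_k)S_k^{1/2},
$$

which lies between $0$ and $\|Q\pi v\|^2S_k$. ∎

The next proof uses exchangeable pairs, in the spirit of Chatterjee (2007).

**Lemma S2.** *Let $Q$ be an orthogonal projection that commutes with $\mathcal A$ and whose range has actor leverage at most $h_0$. Let $\pi$ be uniformly random, and let $F=\|Q\pi v\|$ for a nonzero $v\in\mathcal Y$. Then, for all $w,z\in\mathcal Y$ and $t>0$,*

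$$
E(F^2\langle w,\pi z\rangle^2)\le40h_0\|v\|^2E(\langle w,\pi z\rangle^2),\tag{S5}
$$

$$
\operatorname{pr}(F^2>t)\le9\exp\{-t/(32h_0\|v\|^2)\}.\tag{S6}
$$

*Proof.* First suppose that $v\in\mathcal Y_k$. Put $G=Q\pi v$ and $\nu^2=4h_0\|v\|^2$. A prime denotes evaluation at $\pi\tau$ in place of $\pi$, and $\mathsf S$ denotes $(2n)^{-1}\sum_\tau$.

The array $\pi(v-\tau v)$ is supported on the relations of two actors. If $\Pi$ is the coordinate projection onto these relations, then $\|Q\Pi\|^2=\|Q\Pi Q\|\le2h_0$. Hence, by (S3), for every $\pi$,

$$
\mathsf S\|G-G'\|^2\le2h_0\,\mathsf S\|v-\tau v\|^2=2h_0\lambda_k\|v\|^2\le\nu^2.\tag{S7}
$$

Let $g$ be any real function of $\pi$, and write $\mathcal D(g)=\mathsf SE(g-g')^2$. For each $\tau$, the pair $(\pi,\pi\tau)$ is exchangeable. Together with (S3), this gives

$$
\lambda_kE(g^2F^2)=\mathsf SE\langle G-G',\,g^2G-g'^2G'\rangle.
$$

Now substitute the identity

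$$
g^2G-g'^2G'=gg'(G-G')+(g-g')(gG+g'G').
$$

By $|gg'|\le(g^2+g'^2)/2$, exchangeability and (S7), the first term contributes at most $\nu^2E(g^2)$. The second contributes at most

$$
2\,\mathsf SE(|g-g'|\,\|G-G'\|\,|g|F)\le2\nu\,\mathcal D(g)^{1/2}\{E(g^2F^2)\}^{1/2}\le2\nu^2\mathcal D(g)+\tfrac12E(g^2F^2),
$$

by the Cauchy–Schwarz inequality and (S7). Since $\lambda_k\ge1$,

$$
E(g^2F^2)\le2\nu^2E(g^2)+4\nu^2\mathcal D(g).\tag{S8}
$$

Take $g=\langle w,\pi z\rangle$. By (S3), it is a sum of eigenfunctions, with eigenvalues at most two, of the self-adjoint operator $g\mapsto n^{-1}\sum_\tau(g-g')$, whose quadratic form is $\mathcal D$. Thus $\mathcal D(g)\le2E(g^2)$, and (S8) gives (S5).

Next take $g=\exp(\theta F/2)$ with $\theta\ge0$. The mean value theorem gives $(g-g')^2\le\theta^2\|G-G'\|^2(g^2+g'^2)/4$, so $\mathcal D(g)\le\theta^2\nu^2E(g^2)/2$. Let $\psi(\theta)=\log E\{\exp(\theta F)\}$. By the Cauchy–Schwarz inequality and (S8),

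$$
d\psi/d\theta=E(g^2F)/E(g^2)\le2^{1/2}(\nu+\theta\nu^2).
$$

Integration yields $\psi(\theta)\le1+2\theta^2\nu^2$. Markov's inequality with $\theta=t^{1/2}/(4\nu^2)$ then gives $\operatorname{pr}(F^2>t)\le\exp\{1-t/(8\nu^2)\}$.

For general $v$, we have $F^2=\sum_kF_k^2$, where $F_k$ corresponds to the component of $v$ in $\mathcal Y_k$. Summing over $k$ proves (S5). For (S6), divide $t$ among the three components in proportion to their squared norms, and apply a union bound. ∎

The last lemma uses the matrix exponential method of Ahlswede and Winter (2002); see Tropp (2011) for related martingale bounds.

**Lemma S3.** *Suppose that $h\le1/8$. Let $\sigma$ be a uniformly random pairing, and regard $K=H\sigma H$ as an operator on $\mathcal X$. Then*

$$
E(K^2)\preceq100hI,\qquad\operatorname{pr}(\|K\|>1/2)\le2q\exp(-c_1/h).
$$

*Proof.* Put $L_i=H\Pi_iH$, so that $0\preceq L_i\preceq hI$ and $\sum_iL_i=2I$ on $\mathcal X$. If $n$ is odd, add a dummy actor with $L_{n+1}=0$, whose partner is the fixed point of $\sigma$.

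We reveal the pairs one at a time. At step $t$, let $i$ be the smallest unpaired actor and let $j$ be its partner. Let $D_t$ be the resulting martingale difference of $K$, let $Y_t=L_i+L_j$, and let $E_t$ denote expectation given the first $t$ steps. Then $\sum_tD_t=K-E(K)$ and $\sum_tY_t=2I$.

To bound $D_t$, draw $j'$ independently and uniformly from the possible partners of $i$. If $j'=j$, set $\sigma'=\sigma$. Otherwise let $k$ be the partner of $j'$, and obtain $\sigma'$ by replacing the pairs $\{i,j\},\{j',k\}$ with $\{i,j'\},\{j,k\}$. Given the first $t$ steps, $\sigma'$ is uniform among the pairings that agree with the first $t-1$ steps. Hence $D_t=E_t(D)$, where $D=H(\sigma-\sigma')H$.

When $j'\ne j$, the two pairings preserve the set $\{i,j,j',k\}$ and agree outside it. Thus $\sigma-\sigma'=\Pi(\sigma-\sigma')\Pi$, where $\Pi$ projects onto the relations involving these actors. Since $H\Pi H\preceq L_i+L_j+L_{j'}+L_k\preceq4hI$ and $\|\sigma-\sigma'\|\le2$,

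$$
\|D\|\le8h,\qquad D^2\preceq16h(L_i+L_j+L_{j'}+L_k).
$$

Given $j'\ne j$ and the first $t-1$ steps, each of $j$, $j'$ and $k$ is uniform on the possible partners of $i$. As $D_t^2\preceq E_t(D^2)$, we obtain

$$
\|D_t\|\le8h,\qquad E_{t-1}(D_t^2)\preceq48hE_{t-1}(Y_t).
$$

Summing gives $E\{K-E(K)\}^2\preceq96hI$. The first claim follows from (S4).

For the second claim, put $\theta=1/(3072h)$, $\kappa=192h\theta^2=\theta/16$ and $Z_t=\pm\theta D_t-\kappa Y_t$, with a fixed choice of sign. Then $\|Z_t\|\le1$ and $Z_t^2\preceq2\theta^2D_t^2+4h\kappa^2Y_t$. Since $\exp(Z_t)\preceq I+Z_t+Z_t^2$,

$$
E_{t-1}\{\exp(Z_t)\}\preceq I+(-\kappa+96h\theta^2+4h\kappa^2)E_{t-1}(Y_t)\preceq I.
$$

The Golden–Thompson inequality states that $\operatorname{tr}\exp(A+A')\le\operatorname{tr}\{\exp(A)\exp(A')\}$ for symmetric $A$ and $A'$. Applying it at each step gives $E\{\operatorname{tr}\exp(\sum_tZ_t)\}\le q$. Because $\sum_tZ_t=\pm\theta\{K-E(K)\}-\theta I/8$, Markov's inequality yields

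$$
\operatorname{pr}\{\|K-E(K)\|\ge1/4\}\le2q\exp(-\theta/8).
$$

Finally, $\|E(K)\|\le2h\le1/4$ by (S4). ∎

### S2.3 Proof of Theorem 3

Since $q\le6R^2p$, we may take $c$ so small that $h\log(2p)\le c$ implies $h\le1/8$ and $2q\exp(-c_1/h)\le h$. Lemma S3 then proves the assertion about admissible pairings. Write $E_*$ for the average over admissible pairings. By (S4) and Lemma S3,

$$
\|E_*(\sigma)\|\le4h,\qquad E_*(K^2)\preceq200hI.\tag{S9}
$$

If $\sigma$ is admissible and $w=w_1+\sigma w_2$ with $w_1,w_2\in\mathcal X$, then

$$
\|\Pi_iw\|^2\le2h(\|w_1\|^2+\|w_2\|^2)\le4h\|w\|^2.
$$

Thus the range of $H_\sigma$ has actor leverage at most $4h$.

*Reduction to a fixed array.* By exchangeability, we may take $\xi=\pi z$, where $z$ is a copy of the errors and $\pi$ is an independent uniform permutation. We condition on $z$, so that $E$ refers only to $\pi$. If $z=0$, then $\hat\beta_\sigma=\beta$, so we assume $z\ne0$. Define

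$$
\Gamma=\Omega_z+\eta\|z\|^2I,\qquad U=\Gamma^{-1/2}XV(\Gamma)^{1/2},\qquad u=\Gamma^{-1/2}\xi=\pi\Gamma^{-1/2}z.
$$

Since $\Gamma^{-1/2}\in\mathcal A$, the columns of $U$ lie in $\mathcal X$. Also $U^TU=I$ and $E(uu^T)\preceq I$.

Fix $\gamma$ with $\gamma^TV(\Gamma)\gamma=1$, and let $a=V(\Gamma)^{1/2}\gamma$, a unit vector. By (S1), $\gamma^T(\hat\beta_\sigma-\beta)=\langle\hat\ell_\sigma,u\rangle$, where

$$
\hat\ell_\sigma=WU_\sigma(U_\sigma^TWU_\sigma)^{-1}a,\qquad U_\sigma=(U-\sigma U)/2,\qquad W=\Gamma^{1/2}\hat\Omega_\sigma^{-1}\Gamma^{1/2}.
$$

Let $\ell_\sigma$ be the same vector with $W=I$. It does not depend on $\pi$.

*Ideal weights.* Put $T=U^T\sigma U$, so that $\|T\|\le1/2$ and $U_\sigma^TU_\sigma=(I-T)/2$. Then

$$
\ell_\sigma=(I-\sigma)U(I-T)^{-1}a=Ua-\sigma Ua+(I-\sigma)U(I-T)^{-1}Ta.
$$

In particular, $U^T\ell_\sigma=a$ and $\|\ell_\sigma\|^2=2a^T(I-T)^{-1}a\le4$. Let $\bar\ell=E_*(\ell_\sigma)$. Since $\|Ta\|\le\|KUa\|$, (S9) gives

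$$
\|\bar\ell-Ua\|\le4h+4(200h)^{1/2}.
$$

The vector $\bar\ell-Ua$ is orthogonal to the unit vector $Ua$. Therefore

$$
E\langle\bar\ell,u\rangle^2\le\|\bar\ell\|^2\le1+Ch.\tag{S10}
$$

*Accurately estimated weights.* Take $v$ from Lemma S1. Put $\delta_\sigma=\|H_\sigma\pi v\|^2$, and let $\mathcal G_\sigma$ be the event $\delta_\sigma\le1/(4J)$. Lemma S2, with $h_0=4h$, gives

$$
E(\delta_\sigma\langle w,u\rangle^2)\le Ch\|w\|^2\quad(w\in\mathcal Y),\qquad
\operatorname{pr}(\mathcal G_\sigma^c)\le9\exp(-c_2/h).\tag{S11}
$$

Write $\langle\hat\ell_\sigma-\ell_\sigma,u\rangle=r_{1\sigma}+r_{2\sigma}$, where the two terms are its restrictions to $\mathcal G_\sigma$ and $\mathcal G_\sigma^c$.

On $\mathcal G_\sigma$, Lemma S1 and the inequality obtained by taking its trace show that $e_\sigma\ne0$ and $(1-\delta_\sigma)\Gamma\preceq\hat\Omega_\sigma\preceq\Gamma$. Hence $W=I+\Delta$, with $\Delta\in\mathcal A$ and $\|\Delta\|\le2\delta_\sigma\le1/(2J)$.

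Let $P$ be the orthogonal projection onto the columns of $U_\sigma$, and let $m=W^{-1}\hat\ell_\sigma$. Then $Pm=m$ and $PWm=\ell_\sigma$, so $(I+P\Delta)m=\ell_\sigma$. It follows that

$$
\hat\ell_\sigma-\ell_\sigma=(I-P)\Delta m=\sum_{j\ge1}(I-P)\Delta(-P\Delta)^{j-1}\ell_\sigma.
$$

Expand $\Delta=\sum_{l=1}^J\theta_lA_l$, where the $A_l$ are the right multiplications by matrix units. Then $\|A_l\|=1$ and $|\theta_l|\le\|\Delta\|$. For $\alpha\in\{1,\ldots,J\}^j$, the vector

$$
w_\alpha=(I-P)A_{\alpha_1}(-PA_{\alpha_2})\cdots(-PA_{\alpha_j})\ell_\sigma
$$

has norm at most two and does not depend on $\pi$. We obtain

$$
|r_{1\sigma}|\le2\delta_\sigma M_\sigma1_{\mathcal G_\sigma},\qquad
M_\sigma=\sum_{j\ge1}(2J)^{1-j}\sum_{\alpha\in\{1,\ldots,J\}^j}|\langle w_\alpha,u\rangle|.
$$

The weights in $M_\sigma$ sum to $2J$. By Minkowski's inequality and (S11), $E(\delta_\sigma M_\sigma^2)\le Ch$. Since $\delta_\sigma\le1$ on $\mathcal G_\sigma$, this gives $E(r_{1\sigma}^2)\le Ch$. By the Cauchy–Schwarz inequality and (S11) again,

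$$
E|\langle\bar\ell,u\rangle r_{1\sigma}|\le2\{E(\delta_\sigma\langle\bar\ell,u\rangle^2)\}^{1/2}\{E(\delta_\sigma M_\sigma^2)\}^{1/2}\le Ch.
$$

Averaging over $\sigma$, and using Jensen's inequality and (S10), we conclude that

$$
E\{\langle\bar\ell,u\rangle+E_*(r_{1\sigma})\}^2\le1+Ch.\tag{S12}
$$

*Inaccurately estimated weights.* The bound (S2) also applies with $\Gamma$ in place of $\hat\Omega_\sigma$, since $\Gamma$ has condition number at most $2/\eta$. With (S11), it gives

$$
E(r_{2\sigma}^2)\le288\,\eta^{-1}\exp(-c_2/h)\|z\|^2\gamma^TV(I)\gamma.
$$

Call the right-hand side $\varrho$. After decreasing $c$ if necessary,

$$
(4+1/h)\varrho\le\eta^{-1}\exp(-c/h)\|z\|^2\gamma^TV(I)\gamma.\tag{S13}
$$

*Conclusion.* We have $\gamma^T(\hat\beta-\beta)=\langle\bar\ell,u\rangle+E_*(r_{1\sigma})+E_*(r_{2\sigma})$. By (S12) and the inequality $(b_1+b_2)^2\le(1+h)b_1^2+(1+1/h)b_2^2$, its second moment is at most $1+Ch+(1+1/h)\varrho$. As $\gamma$ was arbitrary up to scale, (S13) and superadditivity of $V$ give

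$$
\begin{aligned}
E\{(\hat\beta-\beta)(\hat\beta-\beta)^T\mid z\}
&\preceq(1+Ch)V(\Gamma)+\eta^{-1}\exp(-c/h)\|z\|^2V(I)\\
&\preceq(1+Ch)V(\Omega_z+\epsilon\|z\|^2I).
\end{aligned}
$$

Taking expectations over $z$ proves the first inequality in (4). The second follows from concavity of $V$.

For $\hat\beta_B$, the conditional second moment increases by at most

$$
B^{-1}E_*E\langle\hat\ell_\sigma,u\rangle^2\le3(4+Ch+\varrho)/B\le C/B+3\varrho,
$$

and (S13) again absorbs the terms in $\varrho$. ∎

## S3 Proof of Theorem 4: lower bounds

We set the intercept to zero and let the estimator see the uncentred data. The space $\mathcal X$ is spanned by the centred arrays $(s_i)$ and $(s_j)$. For balanced signs, the permutations that send $s$ to $\pm s$ act transitively on the actors. Each actor therefore carries the same share of any array in $\mathcal X$, and $h=2/n$. For $s=(1,0,\ldots,0)$, the array $(s_i-s_j)$ shows that $h=1$.

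*Part (i).* Let $\omega^2=1/(16n)$ and $\xi_{ij}=a_i+b_j$, with independent $a_i\sim N(0,1\pm\omega)$ and $b_j\sim N(0,1\mp\omega)$. We consider both choices of sign. The data are a function of the vectors $\beta s+a$ and $\beta s+b$, and we allow the estimator to see both vectors.

Put $B_1=\beta+s^Ta/n$ and $B_2=\beta+s^Tb/n$, which are linear functions of the centred array. In the two models, the best linear unbiased estimators are

$$
T_\pm=\{(1\mp\omega)B_1+(1\pm\omega)B_2\}/2,
$$

each with variance $V_0=V(\Omega)=(1-\omega^2)/(2n)$.

Give $\beta$ the prior $N(0,\kappa)$, and put $\alpha=\kappa/(\kappa+V_0)$. The posterior mean is $\alpha T_\pm$ and the posterior variance is $\alpha V_0$. If $p_\pm$ are the marginal densities of the two observed vectors, the sum of the two Bayes risks of $\tilde\beta$ is

$$
2\alpha V_0+\sum_\pm\int(\tilde\beta-\alpha T_\pm)^2p_\pm
\ \ge\ 2\alpha V_0+\frac{\alpha^2\omega^2}{2}\int(B_1-B_2)^2\min(p_+,p_-).
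$$

For each fixed $\beta$, the Kullback–Leibler divergence between the models is $2n\omega^2/(1-\omega^2)\le8/63$. Mixing over $\beta$ cannot increase it. By Pinsker's inequality, the total variation distance between $p_+$ and $p_-$ is less than $0.26$.

In both models $B_1-B_2\sim N(0,2/n)$, so $(B_1-B_2)^2\ge1/(2n)\ge V_0$ with probability greater than $0.61$. The last integral is therefore at least $V_0/3$. Letting $\kappa\to\infty$ shows that, in one of the models, the maximum risk is at least $V_0(1+\omega^2/12)$, as claimed.

The coefficient vectors of $T_\pm$ may be chosen with squared norm $O(n^{-2})$, and $\operatorname{tr}(\Omega)=O(n^2)$. The perturbation in (4) thus changes the benchmark here by only $O(\epsilon)$, which cannot account for the excess when $\epsilon$ is exponentially small.

*Part (ii).* Let the $a_i$ be independent uniform signs, and consider the models $\xi_{ij}=a_i$ and $\xi_{ij}=a_j$. Choose distinct $i,j,k$ with $s_j=1$ and $s_k=-1$. In the first model $(y_{ij}-y_{ik})/2=\beta$, and in the second $(y_{ji}-y_{ki})/2=\beta$. These coefficient vectors have squared norm $1/2$, and $\operatorname{tr}(\Omega)\le n^2$. The bound on $V$ follows from (2).

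The array $y_{ij}=s_j$ occurs in the first model when $\beta=1$ and $a=-s$, and in the second when $\beta=0$ and $a=s$. Each event has probability $2^{-n}$. Since $\tilde\beta^2+(\tilde\beta-1)^2\ge1/2$, one of the two risks is at least $2^{-n-2}$.

*Part (iii).* Use the same two models, but let $a_i$ equal $1$ or $-1$ with probability $1/(2n)$ each, and zero otherwise. Then $y_{21}-y_{23}=\beta$ in the first model and $y_{12}-y_{32}=\beta$ in the second, so $V(\Omega)=0$.

Each of the events $a=\pm s$ has probability $(2n)^{-1}(1-1/n)^{n-1}\ge\exp(-1)/(2n)$. As in part (ii), one of the risks is at least $\exp(-1)/(8n)$. In either model, the error of ordinary least squares is $\{a_1-(n-1)^{-1}\sum_{i>1}a_i\}/2$, which has variance $1/\{4(n-1)\}$. The ratio is at least $3\exp(-1)/8>1/8$. ∎

## S4 Proofs of Propositions 1 and 5

### S4.1 Proof of Proposition 1

The required ratio is $x^T\hat\Omega_Ex/x^T\Omega x$. Up to a common additive term, the column sums of the errors are $w_j=-\rho a_j+\sum_{i\ne j}\zeta_{ij}$, which are independent $N(0,n-1+\rho^2)$ variables. Hence $x^T\Omega x=n(n-1+\rho^2)$.

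By the normal equations, the vector $\tilde w$ of residual column sums is the projection of $w$ orthogonal to $s$ and the constant vector. The variance formula for a linear permutation statistic gives

$$
x^T\Omega_ex=n\|\tilde w\|^2/(n-1)=n^2\{1+o_p(1)\}.
$$

Let $N$ be the indicator matrix of pairs of relations with no common actor. It has $n(n-1)(n-2)(n-3)$ nonzero entries, and $x^TNx=-n(n-2)(n-3)$. Therefore

$$
x^T\hat\Omega_Ex=x^T\Omega_ex+e^TNe/(n-1).
$$

Put $t_i=\sum_{j\ne i}(e_{ij}+e_{ji})$. The residuals sum to zero, so

$$
e^TNe=-\sum_it_i^2+\sum_{i<j}(e_{ij}+e_{ji})^2.
$$

The last sum is $O_p(n^2)$. The fitted slope has variance $O(n^{-2})$, so $t_i$ equals $\rho(n-2)(a_i-\bar a)$ plus a term with mean square $O(n)$. Hence $e^TNe=-\rho^2n^3+o_p(n^3)$, and $x^T\hat\Omega_Ex=n^2\{1-\rho^2+o_p(1)\}$. ∎

### S4.2 Proof of Proposition 5

Let $s_i=1$ in the given class and $s_i=-1$ outside it. The centred covariate is $x=x^{(1)}+x^{(2)}$, where

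$$
x^{(1)}_{ij}=(s_i+s_j)/4,\qquad x^{(2)}_{ij}=\{s_is_j+1/(n-1)\}/4.
$$

These arrays lie in $\mathcal Y_1$ and $\mathcal Y_2$, with squared norms asymptotic to $n^2/8$ and $n^2/16$. Together with $(s_i-s_j)$, they form an orthogonal basis of $\mathcal X$ with bounded entries. Thus $h=O(1/n)$, Theorem 3 applies for large $n$, and $\epsilon\|\xi\|^2\le\epsilon n^2\to0$.

The array $\xi$ is symmetric, so $x^{(k)}$ is an eigenvector of $\Omega_\xi$ with eigenvalue $\theta_k=\|\xi^{(k)}\|^2/d_k$, where $\xi^{(k)}$ is the component of $\xi$ in $\mathcal Y_k$. Let $S=\sum_iz_i$. The uncentred row sums are $z_iS-1$, so $\xi^{(1)}_{ij}=a_i+a_j$ with $a_i=S(z_i-S/n)/(n-2)$. It follows that

$$
\theta_1=\frac{2S^2(n-S^2/n)}{(n-1)(n-2)}\to2Z^2
$$

in distribution. Also $\|\xi^{(2)}\|^2=n(n-1)-O_p(n)$, so $\theta_2\to2$ in probability, and $\theta_2\le6$ always.

The variables $z_iz_j$ with $i<j$ are uncorrelated with unit variance. Hence $\Omega x=2x$ and $V(\Omega)=2/\|x\|^2$. Consequently,

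$$
\frac{V(\Omega_\xi+\epsilon\|\xi\|^2I)}{V(\Omega)}
=\frac{\|x\|^2}{2}\bigg(\sum_{k=1}^2\frac{\|x^{(k)}\|^2}{\theta_k+\epsilon\|\xi\|^2}\bigg)^{-1}
\to\frac{3Z^2}{2+Z^2}
$$

in distribution, where the ratio is zero if $\xi=0$. The term with $k=2$ shows that the ratio is uniformly bounded, so its expectation converges. The first inequality in (4) completes the proof. ∎
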